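\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\para}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sign}{\operatorname{sign}}

\title{The Price of Agreement: A Tight Logarithmic Lower Bound for Decentralized Non-Convex Optimization with a Smooth Average Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

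\begin{document}
\maketitle

\begin{abstract}
Du and Ni state convergence bounds for two decentralized momentum methods, \texttt{D-SUM} and \texttt{GT-DSUM}. Their assumptions bound the gradients and the heterogeneity $\zeta$ but, as printed, ask only the \emph{average} loss to be $L$-smooth. We determine what can be guaranteed in this setting. Let $n$ be the number of workers, $\rho$ the spectral gap, $d$ the dimension, $\Delta$ the initial gap, and $M\in[L,\infty]$ the smoothness constant of the local losses. In sufficiently high dimension, every randomized algorithm needs
\[
\Omega\Big(\frac{L\Delta}{\eps^2\sqrt\rho}\,\log\big(2\min\{n\sqrt\rho,\ d,\ M/L\}\big)\Big)
\]
communication rounds in the worst case to find an $\eps$-stationary point. This exceeds the classical bound by an unbounded factor, and it holds even when $\zeta/\eps\to0$, so that at every point almost all local gradients are almost correct. The reason is that a point computed from one neighborhood's information identifies that neighborhood, and the local losses can use this to withhold the descent direction. We prove a matching upper bound, in which Gaussian perturbation of the queries gives the term $\log d$. We also show that, when $M=\infty$, \texttt{D-SUM} and \texttt{GT-DSUM} have an error floor for every horizon, already in dimension two.
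\end{abstract}

\section{Introduction}

In decentralized learning, $n$ workers minimize the average $f$ of their losses $f_1,\dots,f_n$ by exchanging messages along the edges of a network. A parameter server gives all workers the same model, whereas gossip gives them only nearly the same model. This is harmless if every $f_i$ is $L$-smooth. The optimal number of rounds is then of order $L\Delta/(\eps^2\sqrt\rho)$, up to an additive logarithmic term, and involves neither $n$ nor the dimension $d$~\cite{lu,yuan,luo}.

Du and Ni~\cite{du} state bounds for \texttt{D-SUM} and \texttt{GT-DSUM} that also do not grow with $n$ or $d$. Their Assumption~1, however, imposes the Lipschitz inequality only on $\nabla f$. Their proofs apply it to each $\nabla f_i$, so the stronger condition was probably intended. The printed condition is nevertheless natural, because it is all that a parameter server needs. One might expect their bound $\zeta^2$ on the mean squared difference between local and global gradients to make up for the missing smoothness, at least when $\zeta\ll\eps$. We show that it does not. To cover both readings, we let each $f_i$ be $M$-smooth with $M\in[L,\infty]$.

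Earlier work approaches this question from two sides.
$\bullet$ \textit{Global smoothness, with no bound on heterogeneity.}
Tyurin and Richt\'arik~\cite{tyurin} assume only that $f$ is smooth, and show that zero-respecting methods pay the diameter of the network for each gradient step. For strongly convex problems, Ye et al.~\cite{ye} prove an upper bound that depends logarithmically on $M/L$. Yarmoshik and Klimenko~\cite{yarmoshik} prove a lower bound with an extra logarithm of the network size, for time-varying networks and nonuniform local constants.
$\bullet$ \textit{Bounded heterogeneity.}
Patel et al.~\cite{patel} prove a non-convex lower bound for zero-respecting methods with a server. Its communication term is at most of order $\zeta^2/\eps^2$ rounds, which is a constant when $\zeta=O(\eps)$.

The usual way to force communication is to give the next descent direction to a distant set of workers. If that set is a fraction $q\le1/2$ of the network, this requires $\zeta^2\gtrsim\eps^2/q$. Sets of constant fraction are within distance $O(1/\sqrt\rho)$ of each other. So the method gives no logarithm when $\zeta=O(\eps)$, and it does not apply when $\zeta\ll\eps$. We use a different obstruction. Bounded heterogeneity compares gradients \emph{at a common point}, and in high dimension it takes time to agree on a useful common point.

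Our \textbf{main contributions} are as follows.
\begin{itemize}
\item We prove a lower bound of order $\frac{L\Delta}{\eps^2\sqrt\rho}\log(2\Lambda)$, where $\Lambda=\min\{n\sqrt\rho,d,M/L\}$. It holds for all randomized algorithms, with local steps and unlimited messages, and with heterogeneity as small as $O(\eps\Lambda^{-1/24})$. To our knowledge, no earlier bound exceeds order $L\Delta/(\eps^2\sqrt\rho)$ even for $\zeta=O(\eps)$.
\item We prove a matching upper bound, so none of the three entries of $\Lambda$ can be dropped.
\item Under the printed assumptions of~\cite{du}, we deduce that no algorithm has a nontrivial guarantee that is uniform in $n$ and $d$. For \texttt{D-SUM} and \texttt{GT-DSUM} we also exhibit an error floor of order $\min\{L\Delta,n\zeta^2,G^2\}$, where $G$ bounds the gradients.
\end{itemize}

\section{The Price of Agreement}

We first fix the model. We then describe the hard instance and the matching algorithm, and finally state the results. The main proofs are in the appendix.

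\subsection{Notation and Preliminary}

The workers hold differentiable functions $f_i:\R^d\to\R$. They seek a point $\hat\x$ with $\E\|\nabla f(\hat\x)\|^2\le\eps^2$, where $f=\frac1n\sum_if_i$. A \emph{network} is a symmetric doubly stochastic matrix $\W\in[0,1]^{n\times n}$ with
\[
\rho(\W):=1-\|\W-\one\one^\top/n\|^2>0 .
\]
Workers $i$ and $j$ are neighbors if $w_{ij}>0$. Norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants whose values may change between occurrences.

\begin{definition}[Algorithm]\label{def:alg}
An algorithm runs for $T$ rounds. In each round, every worker makes at most $K$ adaptive queries to its own oracle and then sends arbitrary messages to its neighbors. The workers know $\W$ and all parameters, and they share a random seed. The output $\hat\x$ is any measurable function of the seed and of all replies received by all workers.
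\end{definition}

An epoch of \texttt{D-SUM} is one round, and an epoch of \texttt{GT-DSUM} is two. The output may be the network average of the models at a uniformly random step, which gives the criterion used in~\cite{du}. In our lower bounds the oracle returns the exact value and gradient of $f_i$.

\begin{definition}[Sparse partition]
Partition the workers into $m$ groups of equal size, and let $r\ge1$ be an integer. Let $B_j\subseteq[m]$ be the set of groups whose graph distance from group $j$ is less than $r$. The partition is \emph{$(r,p)$-sparse} if $|B_j|\le pm$ for all $j$.
\end{definition}

Since $j\in B_j$, we have $p\ge1/m$. Also, $i\in B_j$ if and only if $j\in B_i$.

\subsection{The Hard Instance}\label{sec:instance}

Fix an $(r,p)$-sparse partition with $p\le1/4$. The instance is a chain of stages. In each stage, every group sees its own slightly perturbed copy of a descent direction. Moving along this direction exposes the next one in $f$. But a point built from a few of the copies carries a \emph{signature} that shows which copies were used. The loss of group $j$ hides the next direction whenever the signature is concentrated on $B_j$. At any given point only a fraction $2p$ of the groups do this, so the heterogeneity is small. Yet for $r$ rounds, every worker finds the direction hidden at the points that it queries.

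The chain, the random rotation and the soft projection below follow Carmon et al.~\cite{carmon}. The smooth indicator of the current stage is adapted from Arjevani et al.~\cite{arjevani}. The principle that an estimate of a mean betrays the samples behind it is familiar from fingerprinting arguments in privacy~\cite{bun}. The new ingredient is the correction (\ref{eq:E}).

Fix two $C^\infty$ functions on $\R$.
\begin{itemize}
\item $\Phi$ is odd and nondecreasing, with $\Phi(t)=t$ on $[-1,1]$ and $|\Phi|\le2$. It is constant on $[2,\infty)$.
\item $\psi$ is even and nondecreasing on $[0,\infty)$, with $\psi=0$ on $[0,\frac12]$, $\psi=1$ on $[1,\infty)$, and $|\psi'|\le4$.
\end{itemize}
Put
\[
\theta=m^{-1/2},\qquad \kappa=\frac1{4m},\qquad \delta=\frac1{16m^{3/2}},\qquad \Psi(y,s)=9\Phi(y)+\psi(y)\Phi(s).
\]

\para{One stage.} A stage has variables $(\xi,s)\in\R^m\times\R$. Define the linear forms
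\[
y=\frac1{\sqrt m}\sum_{j}\xi_j,\qquad v_j=\xi_j-\frac y{\sqrt m},\qquad z_j=y+\theta v_j,\qquad a_j=v_j+\frac{\theta y}m .
\]
Here $z_j$ is the copy of $y$ shown to group $j$, and $a=(a_1,\dots,a_m)$ is the signature. We have $\sum_jv_j=0$, $\|\nabla y\|=1$, $\nabla y\perp\nabla v_j$ and $\langle\nabla v_i,\nabla v_j\rangle=1_{i=j}-1/m$. Therefore
\begin{equation}\label{eq:dual}
\langle\nabla z_i,\nabla a_j\rangle=0\quad(i\ne j),\qquad\qquad \|a\|^2=\|v\|^2+y^2/m^2\le\|\xi\|^2 .
\end{equation}
The quantity that group $j$ must conceal is
\[
\Gamma_j(\xi,s)=9\Phi(y)-9\Phi(z_j)+\delta\,\psi(y)\Phi(s/\delta).
\]
Let $\chi=\psi(\|a\|/\kappa)$. For $a\ne0$ let
\[
q_j=\frac{\sum_{i\notin B_j}a_i^2}{\|a\|^2},\qquad \gamma_j=1-\psi(2q_j),\qquad \pi_j=\frac{1-\gamma_j}{\sum_i(1-\gamma_i)} .
\]
The last denominator is at least $m/2$, by (\ref{eq:count}) below. Define
\begin{equation}\label{eq:E}
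E_j(\xi,s)=(1-\chi)\,\Gamma_j+\chi\Big(\gamma_j\Gamma_j-\pi_j\sum_i\gamma_i\Gamma_i\Big),
\end{equation}
where the second term is zero when $\chi=0$. Groups with $\gamma_j=1$ conceal, and the remaining groups compensate with weights $\pi_j$.

\para{The chain.} Let $u=(\xi_1,s_1,\dots,\xi_H,s_H)\in\R^D$, where each $\xi_k$ is now a block in $\R^m$ and $D=H(m+1)$. Put $s_0=1$ and $y_k=y(\xi_k)$. Define
\begin{align*}
F(u)&=-\sum_{k=1}^H\psi(s_{k-1})\big[20\sign(s_{k-1})+\Psi(y_k,s_k)\big],\\
h_k(u)&=\psi(s_{k-1})\Big[1-\psi\Big(\sum_{l=k}^H\psi(4s_l)\Big)\Big],\\
F_j(u)&=F(u)+\sum_{k=1}^Hh_k(u)\,E_j(\xi_k,s_k).
\end{align*}
All these functions are $C^\infty$. The workers of group $j$ receive a rotated and rescaled version of $F_j$.

\subsection{The Perturbed Gossip Algorithm}

The instance suggests three remedies. The workers can agree exactly, by flooding the network. They can agree so closely that an $M$-smooth loss cannot tell their models apart. Or they can add noise that masks the remaining disagreement. Algorithm~\ref{alg} implements the last two. It combines two known tools, Chebyshev gossip~\cite{scaman} and randomized smoothing~\cite{duchi}. The polynomial $Q_\omega$ is given by Fact~2 in Appendix~\ref{app:pre}.

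\begin{algorithm}[h]
\DontPrintSemicolon
\SetKwInput{Input}{Input}
\caption{Perturbed gossip}\label{alg}
\Input{$\x_i^0=\mathbf 0$ for all $i$; noise level $\nu\ge0$; gossip accuracy $\omega$; batch size $b$; number of steps $S$.}
\For{$k=0,\dots,S-1$, at all workers $i$}{
Draw a point from $\mathcal N(\x_i^k,\nu^2\mathbf I)$, independently of the other workers.\;
Let $\g_i^k$ be the mean of $b$ stochastic gradients of $f_i$ at that point.\;
Compute $\x_i^{k+1}=\sum_j[Q_\omega(\W)]_{ij}\,(\x_j^k-\g_j^k/L)$ in $\deg Q_\omega$ rounds.\;
}
Output $\bar\x^k=\frac1n\sum_i\x_i^k$ for a uniformly random $k\in\{0,\dots,S-1\}$.\;
\end{algorithm}

\subsection{Theoretical Analysis}

\begin{assumption}[Smoothness]\label{a1}
$\nabla f$ is $L$-Lipschitz and $f(\mathbf 0)-\inf f\le\Delta$. Each $\nabla f_i$ is $M$-Lipschitz, where $M\in[L,\infty]$ and $M=\infty$ imposes no condition.
\end{assumption}

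\begin{assumption}[Noise and heterogeneity]\label{a2}
Stochastic gradients are unbiased, use independent samples, and have variance at most $\sigma^2$. For all $\x$, $\frac1n\sum_i\|\nabla f_i(\x)-\nabla f(\x)\|^2\le\zeta^2$.
\end{assumption}

\begin{assumption}[Bounded gradients]\label{a3}
Every stochastic gradient has second moment at most $G^2$.
\end{assumption}

For $M=\infty$ these are Assumptions 1--3 of~\cite{du} as printed. Their Assumption~4 holds when $\rho(\W)\ge\rho$. An \emph{instance} is a problem that satisfies Assumptions~\ref{a1}--\ref{a3}. Throughout, we write
\[
N=\frac{L\Delta}{\eps^2},\qquad \Lambda=\min\Big\{n\sqrt\rho,\ d,\ \frac ML\Big\}.
\]

\subsubsection{Lower Bounds for All Algorithms}

\begin{theorem}\label{thm:general}
Let a network of $n$ workers have an $(r,p)$-sparse partition into $m$ groups, with $p\le1/4$. Suppose that
\[
N\ge C,\qquad G^2\ge L\Delta,\qquad \zeta\ge C\sqrt p\,\eps,\qquad M\ge m^{3/2}L,\qquad d\ge Cm^3N\log(nKN).
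\]
Then for every algorithm with $T\le crN$ there is an instance with exact gradients on which $\E\|\nabla f(\hat\x)\|^2\ge2\eps^2$. The instance also satisfies $\|\nabla f_i(\x)-\nabla f(\x)\|\le C\eps$ for all $i$ and $\x$.
\end{theorem}

Applying this to a subdivided expander gives the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $\rho_0\in(0,1)$ with the following property. Suppose that $\rho\le\rho_0$, $M\in[L,\infty]$, and
\[
n\sqrt\rho\ge C,\qquad N\ge C,\qquad G^2\ge L\Delta,\qquad d\ge C\big(N\log(nKN)\big)^2,\qquad \zeta\ge C\eps\Lambda^{-1/24}.
\]
Then there is a network with between $n/2$ and $n$ workers and $\rho(\W)\ge\rho$, on which every algorithm that guarantees $\E\|\nabla f(\hat\x)\|^2\le\eps^2$ on all instances needs
\[
T\ \ge\ c\,\frac{L\Delta}{\eps^2\sqrt\rho}\,\log(2\Lambda).
\]
\end{theorem}

\begin{corollary}\label{cor:none}
Fix $L,\Delta,\zeta>0$, $G^2\ge L\Delta$, $T$ and $K$, and let $M=\infty$. There are arbitrarily large networks with $\rho(\W)\ge\rho_0$ on which, in a suitable dimension, every algorithm has $\E\|\nabla f(\hat\x)\|^2\ge cL\Delta$ on some instance.
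\end{corollary}

\begin{proof}
In Theorem~\ref{thm:main} take $N=C$, $\rho=\rho_0$ and $d=n$, and let $n\to\infty$.
\end{proof}

\begin{remark}
The starting point already satisfies $\|\nabla f(\mathbf 0)\|^2\le2L\Delta$. So a guarantee that is uniform in $n$ and $d$ can improve on doing nothing by at most a constant factor, however small $\zeta>0$ is. If $\zeta=0$, one worker can solve the problem alone.
\end{remark}

\subsubsection{The Matching Upper Bound}

\begin{theorem}\label{thm:upper}
Let $N\ge1$ and $\eps\le G$. On every network with at most $n$ workers and at least $n/2$ workers, and with $\rho(\W)\ge\rho$, flooding or Algorithm~\ref{alg} achieves $\E\|\nabla f(\hat\x)\|^2\le\eps^2$ on all instances with
\[
T\le CN\left[\frac1{\sqrt\rho}\log\Big(2+\min\Big\{n\sqrt\rho,\ \frac{dG}\eps,\ \frac ML\Big(1+\frac{\zeta+\sigma}\eps\Big)\Big\}\Big)+\frac{\sigma^2}{nK\eps^2}\right].
\]
\end{theorem}

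\begin{corollary}\label{cor:tight}
In the setting of Theorem~\ref{thm:main}, suppose also that $\sigma\le\eps$, $G\le d\eps$ and $\zeta=O(\eps M/L)$. Then the optimal number of rounds, in the worst case over networks and instances, is
\[
\Theta\Big(\frac{L\Delta}{\eps^2\sqrt\rho}\,\log\big(2\min\{n\sqrt\rho,\ d,\ M/L\}\big)\Big).
\]
\end{corollary}

\begin{proof}
The minimum in Theorem~\ref{thm:upper} is $O(\Lambda^2)$, and $\sigma^2/(nK\eps^2)\le1$.
\end{proof}

\subsubsection{An Error Floor for \texttt{D-SUM} and \texttt{GT-DSUM}}

By Theorem~\ref{thm:upper}, every accuracy is attainable on a fixed network even if $M=\infty$. The two methods of~\cite{du} do not have this property.

\begin{proposition}\label{prop:floor}
Let $M=\infty$, $d=2$, $n\ge2$, and let $\W$ be invertible. Run \texttt{D-SUM} or \texttt{GT-DSUM} from the origin, with any $T,K\ge1$ and any parameters $\eta>0$, $\alpha\ge0$, $\beta\in[0,1)$ and $\lambda\in(0,1]$. There is an instance with $C^\infty$ losses and exact gradients on which the averaged models satisfy
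\[
\frac1{KT}\sum_{t=0}^{T-1}\sum_{\tau=0}^{K-1}\|\nabla f(\bar\x^{(t),\tau})\|^2\ \ge\ \frac1{150}\min\{L\Delta,\ n\zeta^2,\ G^2\}.
\]
\end{proposition}

\section{Evaluation Against Known Bounds}

\para{The bounds of Du and Ni.} Their Theorem~1 requires $(4-\rho)/2<1/\beta_0^2$, and their Theorem~2 requires $4\beta_0^2(1-\rho/4)<1$. Since $\beta_0\ge1$ and $\rho\le1$, neither condition can be met. The first improvement to seek is therefore a bound of the same form under feasible conditions. The right-hand side of their Theorem~1 tends to at most $2\Delta(1-\beta)/(\eta KT)$ as $n\to\infty$. By Corollary~\ref{cor:none}, no algorithm satisfies a bound of this form under the printed assumptions. If every $f_i$ is $L$-smooth, Theorem~\ref{thm:main} with $M=L$ shows that momentum, tracking and local steps cannot beat order $N/\sqrt\rho$ rounds once $\zeta\ge C\eps$.

\para{Other lower bounds.} Table~\ref{tab} lists the communication terms of the closest non-convex lower bounds. On a bounded-degree expander, the bound of~\cite{tyurin} also contains a factor $\log n$, but it allows arbitrary heterogeneity. Theorem~\ref{thm:main} shows that the logarithm survives when the heterogeneity is negligible. Corollary~\ref{cor:tight} shows where it stops growing.

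\begin{table}[h]
\centering
\caption{Lower bounds on communication rounds, with $N=L\Delta/\eps^2$.}\label{tab}
\small
\begin{tabular}{llll}
\toprule
Result & Smoothness & Heterogeneity & Rounds\\
\midrule
\cite{lu,yuan} & each $f_i$ & unrestricted & $N/\sqrt\rho$\\
\cite{tyurin} & $f$ only & unrestricted & $N\cdot\text{diameter}$\\
\cite{patel} (server) & each $f_i$ & at most $\zeta$ & $\min\{N,\zeta^2/\eps^2\}$\\
Theorem~\ref{thm:main} & any $M\in[L,\infty]$ & $O(\eps\Lambda^{-1/24})$ & $N\log(2\Lambda)/\sqrt\rho$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Small heterogeneity does not replace smoothness of the local losses. In the worst case each gradient step costs order $\rho^{-1/2}\log(2\Lambda)$ rounds, which is the time the workers need to make their query points identical or indistinguishable. The exponent $1/24$ and the condition on $d$ are not optimized. We do not determine the complexity for smaller $\zeta$, for large noise, or for unlimited local computation.

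\begin{thebibliography}{99}
\small
\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199, 2023.
\bibitem{ball} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.
\bibitem{bun} M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.
\bibitem{carmon} Y.~Carmon, J.~Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020.
\bibitem{du} H.~Du and C.~Ni. A unified momentum-based paradigm of decentralized SGD for non-convex models and heterogeneous data. arXiv:2303.00179, 2023.
\bibitem{duchi} J.~Duchi, P.~Bartlett, and M.~Wainwright. Randomized smoothing for stochastic optimization. \emph{SIAM Journal on Optimization}, 22, 2012.
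\bibitem{friedman} J.~Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Memoirs of the AMS}, 195, 2008.
\bibitem{lu} Y.~Lu and C.~De~Sa. Optimal complexity in decentralized training. In \emph{ICML}, 2021.
\bibitem{luo} L.~Luo and H.~Ye. An optimal stochastic algorithm for decentralized nonconvex finite-sum optimization. arXiv:2210.13931, 2022.
\bibitem{patel} K.~K.~Patel, L.~Wang, B.~Woodworth, B.~Bullins, and N.~Srebro. Towards optimal communication complexity in distributed non-convex optimization. In \emph{NeurIPS}, 2022.
\bibitem{scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T.~Lee, and L.~Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. In \emph{ICML}, 2017.
\bibitem{tyurin} A.~Tyurin and P.~Richt\'arik. On the optimal time complexities in decentralized stochastic asynchronous optimization. arXiv:2405.16218, 2024.
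\bibitem{yarmoshik} D.~Yarmoshik and M.~Klimenko. A communication complexity lower bound for nonuniformly convex consensus optimization. arXiv:2606.12675, 2026.
\bibitem{ye} H.~Ye, L.~Luo, Z.~Zhou, and T.~Zhang. Multi-consensus decentralized accelerated gradient descent. \emph{Journal of Machine Learning Research}, 24, 2023.
\bibitem{yuan} K.~Yuan, X.~Huang, Y.~Chen, X.~Zhang, Y.~Zhang, and P.~Pan. Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization. arXiv:2210.07863, 2022.
\end{thebibliography}

\appendix

\section{Prerequisite}\label{app:pre}

We use the following standard facts.
\begin{itemize}
\item \textbf{Fact 1.} If $\phi\ge0$ has an $\ell$-Lipschitz gradient, then $\|\nabla\phi\|^2\le2\ell\phi$.

\item \textbf{Fact 2} (Chebyshev gossip; see~\cite{scaman}). If $\rho(\W)\ge\rho$ and $0<\omega\le\frac12$, there is a polynomial $Q_\omega$ of degree at most $C\rho^{-1/2}\log(1/\omega)$ with $Q_\omega(1)=1$ and $\|Q_\omega(\W)-\one\one^\top/n\|\le\omega$.

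\item \textbf{Fact 3} (Expanders; see~\cite{friedman}). For every even $m\ge4$ there is a $3$-regular graph on $[m]$ such that every $\phi\in\R^m$, with mean $\bar\phi$, satisfies $\sum_j(\phi_j-\bar\phi)^2\le C\sum_{\text{edges }ij}(\phi_i-\phi_j)^2$.

\item \textbf{Fact 4.} Let $\U\in\R^{d\times D}$ be uniformly random with orthonormal columns. Let $\mathcal S\subseteq\R^D$ be a fixed subspace, and let $e\perp\mathcal S$ be a fixed vector with $\|e\|\le1$. Let $\mathbf p$ be a function of the restriction $\U|_{\mathcal S}$ and of independent randomness, with $\|\mathbf p\|\le R$. Then
\[
\Pr\big(|\langle\U e,\mathbf p\rangle|\ge\delta\big)\le2\exp\big(-(d-D)\delta^2/(2R^2)\big).
\]
Indeed, given $\U|_{\mathcal S}$, the vector $\U e$ is uniform on the sphere of radius $\|e\|$ in $(\U\mathcal S)^\perp$, and the spherical cap bound~\cite[Lemma~2.2]{ball} applies.

\item \textbf{Fact 5.} Let $\x^0=\mathbf 0$ and $\x^{k+1}=\x^k-\g^k/L$. Under Assumption~\ref{a1},
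\[
\frac1S\sum_{k<S}\E\|\nabla f(\x^k)\|^2\le\frac{2L\Delta}S+\max_{k<S}\E\|\g^k-\nabla f(\x^k)\|^2 .
\]
This follows by summing $f(\x^{k+1})\le f(\x^k)-\frac1{2L}\|\nabla f(\x^k)\|^2+\frac1{2L}\|\g^k-\nabla f(\x^k)\|^2$.
\end{itemize}

\section{Proof of the Lower Bounds}

\para{Proof sketch.} Lemma~\ref{lem:stage} shows that the corrections $E_j$ sum to zero, are small in mean square, and hide the next direction. Lemma~\ref{lem:chain} extends these properties to the chain, and Lemma~\ref{lem:embed} embeds the chain in $\R^d$. We then compare the algorithm with an ideal run in which each stage lasts $r$ rounds.

\begin{lemma}[One stage]\label{lem:stage}
The following hold on $\R^m\times\R$.
\begin{enumerate}
\item[(a)] $\sum_jE_j=0$.
\item[(b)] $|E_j|+\|\nabla E_j\|\le C$ and $\|\nabla^2E_j\|\le Cm^{3/2}$.
\item[(c)] $\frac1m\sum_j(|E_j|+\|\nabla E_j\|)^2\le Cp$.
\item[(d)] If $|s|<\delta$ and $|a_i|<\delta$ for all $i\notin B_j$, then $\Psi(y,s)-E_j(\xi,s)=9\Phi(z_j)$.
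\end{enumerate}
\end{lemma}

\begin{proof}
We first collect three groups of estimates.

\emph{The number of concealing groups.} For $a\ne0$ let $J=\{j:\gamma_j>0\}$. By symmetry of the sets $B_j$,
\[
\sum_j(1-q_j)=\sum_i|B_i|\,a_i^2/\|a\|^2\le pm .
\]
Every $j\in J$ has $q_j<1/2$. Hence
\begin{equation}\label{eq:count}
|J|\le2pm\le m/2,\qquad \sum_i(1-\gamma_i)\ge m/2,\qquad 0\le\pi_j\le2/m .
\end{equation}
For $a=0$ put $J=\emptyset$.

\emph{The size of $\Gamma_j$.} Since $\|\nabla z_j\|\le\sqrt2$, differentiation gives
\begin{equation}\label{eq:G1}
|\Gamma_j|+\|\nabla\Gamma_j\|\le C,\qquad \|\nabla^2\Gamma_j\|\le C/\delta .
\end{equation}
Moreover $|\Gamma_j|\le C\theta|v_j|+2\delta$. We have $|v_j|\le\|a\|$ by (\ref{eq:dual}), and $\delta=\theta\kappa/4$. So
\begin{equation}\label{eq:G2}
|\Gamma_j|\le C\theta\|a\|\qquad\text{if }\|a\|\ge\kappa/2 .
\end{equation}
On the open set $\|a\|<\kappa$, (\ref{eq:dual}) gives $|y|\le m\|a\|<1/4$ and $|z_j|<1/2$. Therefore
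\begin{equation}\label{eq:G3}
\Gamma_j=-9\theta v_j\quad\text{and}\quad|\Gamma_j|+\|\nabla\Gamma_j\|\le C\theta\qquad\text{if }\|a\|<\kappa .
\end{equation}
In particular, (\ref{eq:G3}) holds wherever $\chi<1$.

\emph{The coefficients.} Write $E_j=\sum_iA_{ji}\Gamma_i$, where
\[
A_{ji}=(1-\chi)1_{i=j}+\chi\,(1_{i=j}-\pi_j)\gamma_i .
\]
If $\|a\|\le\kappa/2$, then $A_{ji}=1_{i=j}$ and its derivatives vanish. Suppose that $\|a\|\ge\kappa/2$. The map $\xi\mapsto a$ is a linear contraction, and $q_j=\|\Pi a\|^2/\|a\|^2$ for an orthogonal projection $\Pi$. So $\|\nabla^kq_j\|\le C\|a\|^{-k}$ for $k=0,1,2$. The same bounds follow for $\gamma_j$, then for $\frac1m\sum_i(1-\gamma_i)\in[\frac12,1]$, and then for $m\pi_j$. They also hold for $\chi$, whose derivatives vanish unless $\kappa/2\le\|a\|\le\kappa$. Thus
\begin{equation}\label{eq:A}
\sum_i\|\nabla^kA_{ji}\|\le C\|a\|^{-k}\qquad(k=0,1,2).
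\end{equation}
Together with (\ref{eq:G2}), this gives at every point
\begin{equation}\label{eq:cross}
\sum_i|\Gamma_i|\,\|\nabla A_{ji}\|\le C\theta .
\end{equation}

We now prove the four claims.

(a) Since $\sum_j\pi_j=1$, we have $\sum_jE_j=(1-\chi)\sum_j\Gamma_j$. This vanishes by (\ref{eq:G3}) and $\sum_jv_j=0$.

(b) The first bound follows from (\ref{eq:G1}), (\ref{eq:A}) and (\ref{eq:cross}). By the product rule, (\ref{eq:G1}), (\ref{eq:G2}) and (\ref{eq:A}), we get $\|\nabla^2E_j\|\le C(1/\delta+1/\kappa+\theta/\kappa)\le Cm^{3/2}$.

(c) Let $j\notin J$. By (\ref{eq:count}), (\ref{eq:G1}) and (\ref{eq:G3}),
\[
\sum_i|A_{ji}|\big(|\Gamma_i|+\|\nabla\Gamma_i\|\big)\le C\theta+C\cdot\frac2m\,|J|\le C(\theta+p).
\]
Adding (\ref{eq:cross}) and using $\theta\le\sqrt p$ gives $|E_j|+\|\nabla E_j\|\le C\sqrt p$. For the at most $2pm$ indices in $J$, use (b).

(d) If $\|a\|\le\kappa/2$, then $\chi=0$. Otherwise $q_j\le4m\delta^2/\kappa^2=1/4$, so $\gamma_j=1$ and $\pi_j=0$. In both cases $E_j=\Gamma_j$. The claim follows because $\delta\Phi(s/\delta)=s=\Phi(s)$.
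\end{proof}

For $k\in[H]$ and $j\in[m]$, define the open set
\[
\mathcal O_{k,j}=\big\{u:\ |s_l|<\delta\text{ for all }l\ge k,\quad |a_i(\xi_k)|<\delta\text{ for all }i\notin B_j\big\}.
\]

\begin{lemma}[The chain]\label{lem:chain}
There is an absolute constant $C_1\ge1$ for which the following hold.
\begin{enumerate}
\item[(a)] $F=\frac1m\sum_jF_j$, $\ |F|\le40H$, $\ \|\nabla F\|\le C_1\sqrt H$, and $\|\nabla^2F\|\le C$.
\item[(b)] $\|\nabla F_j-\nabla F\|\le C$, $\ \frac1m\sum_j\|\nabla F_j-\nabla F\|^2\le Cp$, and $\|\nabla^2F_j\|\le Cm^{3/2}$.
\item[(c)] If $|s_H|<1$, there is a unit vector $e$ with $|\langle e,u\rangle|<1$ and $\langle e,\nabla F(u)\rangle\le-1$.
\item[(d)] On $\mathcal O_{k,j}$, $F_j$ agrees with a smooth function $F_{k,j}:\R^D\to\R$ that depends only on $(\xi_l,s_l)_{l<k}$ and $z_j(\xi_k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The identity follows from Lemma~\ref{lem:stage}(a). The linear forms $y_1,s_1,\dots,y_H,s_H$ are orthonormal. Each summand of $F$ depends on at most three consecutive ones and has bounded first and second derivatives. It is bounded by $40$ because $|\Psi|\le20$. The three bounds follow.

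(b) The function $\phi=\sum_{l\ge k}\psi(4s_l)$ is nonnegative and has a bounded diagonal Hessian. By Fact~1, $\|\nabla\phi\|\le C$ where $\phi\le1$. Where $\phi>1$, the function $\psi(\phi)$ is locally constant. So $h_k$ and its first two derivatives are bounded by $C$. The support of $h_k$ lies in
\[
\{u:\ |s_{k-1}|\ge1/2,\quad |s_l|\le1/4\text{ for all }l\ge k\}.
\]
These closed sets are pairwise disjoint. Near any point, $F_j-F$ therefore equals a single term $h_kE_j(\xi_k,s_k)$, with the same $k$ for all $j$. Now apply Lemma~\ref{lem:stage}(b,c).

(c) Take the first of $y_1,s_1,\dots,y_H,s_H$ whose absolute value is less than $1$, and let $e$ be its gradient. If it is $y_k$, then $\psi(s_{k-1})=1$ and
\[
\langle e,\nabla F\rangle=-9-\psi'(y_k)\Phi(s_k)\le-1 .
\]
If it is $s_k$, then $\psi(s_{k-1})=\psi(y_k)=1$, so the $k$-th summand contributes $-1$. The next summand, if there is one, contributes $-20|\psi'(s_k)|-\psi'(s_k)\Psi(y_{k+1},s_{k+1})\le0$.

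(d) On $\mathcal O_{k,j}$ we have $\psi(s_l)=\psi(4s_l)=0$ for all $l\ge k$. So the terms of $F_j$ with index above $k$ vanish. The terms with index below $k$ do not change when $s_k,\dots,s_H$ are set to zero, and they then depend only on $(\xi_l,s_l)_{l<k}$. Finally $h_k=\psi(s_{k-1})$. By Lemma~\ref{lem:stage}(d), the two terms with index $k$ add up to
\[
-\psi(s_{k-1})\big[20\sign(s_{k-1})+9\Phi(z_j(\xi_k))\big].\qedhere
\]
\end{proof}

Let $R=100C_1\sqrt H$, and let $\U\in\R^{d\times D}$ have orthonormal columns. Define
\[
P(\x)=\frac{\x}{\sqrt{1+\|\x\|^2/R^2}},\qquad V(\x)=R^2\Big(\sqrt{1+\|\x\|^2/R^2}-1\Big),\qquad \tilde f_j(\x)=F_j(\U^\top P(\x))+\tfrac15V(\x).
\]
Note that $\nabla V=P$ and $\|P\|<R$. Put $\tilde f=\frac1m\sum_j\tilde f_j$.

\begin{lemma}[Embedding]\label{lem:embed}
There is an absolute constant $C_2$ such that, for every $\U$:
\begin{enumerate}
\item[(a)] $\tilde f(\mathbf 0)-\inf\tilde f\le80H$, $\ \|\nabla\tilde f_j\|\le C\sqrt H$, $\ \|\nabla^2\tilde f\|\le C_2$, and $\|\nabla^2\tilde f_j\|\le C_2m^{3/2}$.
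\item[(b)] $\|\nabla\tilde f_j-\nabla\tilde f\|\le C$ and $\frac1m\sum_j\|\nabla\tilde f_j-\nabla\tilde f\|^2\le Cp$.
\item[(c)] If $u=\U^\top P(\x)$ has $|s_H|<1$, then $\|\nabla\tilde f(\x)\|\ge1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu=(1+\|\x\|^2/R^2)^{-1/2}$. The Jacobian of $P$ is $\mu(\mathbf I-PP^\top/R^2)$. It has norm at most $1$ and is $(C/R)$-Lipschitz. Parts (a) and (b) follow from Lemma~\ref{lem:chain}(a,b) and the chain rule, using $\|\nabla F_j\|\le CR$ and $V\ge V(\mathbf 0)=0$.

For (c), first let $\|\x\|\ge R/2$. Then $\|P\|\ge R/\sqrt5$, so $\|\nabla\tilde f\|\ge R/(5\sqrt5)-R/100\ge1$. Now let $\|\x\|<R/2$, so that $\mu\ge2/\sqrt5$. We have
\[
\nabla\tilde f=\mu\,\U\nabla F(u)+\mu'P,\qquad \mu'=\frac15-\frac{\mu\langle P,\U\nabla F(u)\rangle}{R^2},\qquad |\mu'|\le0.21 .
\]
With $e$ from Lemma~\ref{lem:chain}(c), $\langle\U e,\nabla\tilde f\rangle\le-2/\sqrt5+0.21<-1/2$.
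\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Scaling.} Let $H=\lfloor c_1N\rfloor$ for a small absolute constant $c_1$. Give each worker of group $j$ the loss
\[
\x\mapsto\frac{16C_2\eps^2}L\,\tilde f_j\Big(\frac{L\x}{4C_2\eps}\Big).
\]
This multiplies gradients by $4\eps$ and Hessians by $L/C_2$. By Lemma~\ref{lem:embed}, the average is $L$-smooth and each loss is $m^{3/2}L$-smooth. The heterogeneity is at most $Cp\eps^2\le\zeta^2$ in mean square, and at most $C\eps$ for each worker. If $c_1$ is small enough, the initial gap is at most $\Delta$ and the squared gradients are at most $L\Delta\le G^2$. So every $\U$ gives an instance.

The hypotheses give $H\ge1$ and $T\le rH$. After adding idle rounds we may assume that $T=rH$. We work with the unscaled functions and draw $\U$ uniformly, independently of the seed.

\emph{The ideal run.} Stage $k$ consists of rounds $(k-1)r+1,\dots,kr$. In the ideal run, a query made in stage $k$ by a worker of group $j$ is answered with the value and gradient of
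\[
\tilde f_{k,j}(\x)=F_{k,j}(\U^\top P(\x))+\tfrac15V(\x).
\]
For $B\subseteq[m]$, let $\mathcal S_{k,B}\subseteq\R^D$ be the span of the coordinate directions of $(\xi_l,s_l)_{l<k}$ and the gradients of $z_i(\xi_k)$ for $i\in B$. By Lemma~\ref{lem:chain}(d), the whole function $\tilde f_{k,j}$ is determined by the restriction of $\U$ to $\mathcal S_{k,\{j\}}$.

It follows that the states of all workers at the start of stage $k$ are determined by the seed and $\U|_{\mathcal S_{k,\emptyset}}$. Within the stage, at most $r-1$ exchanges precede any query. So a query made in group $j$ depends on replies from this stage only through groups in $B_j$. It is therefore a function of the seed and $\U|_{\mathcal S_{k,B_j}}$. Likewise, the ideal output is a function of the seed and $\U|_{\mathcal S_{H,[m]}}$.

\emph{The ideal queries stay in the sets $\mathcal O_{k,j}$.} Consider the gradients of the forms $s_l$ for $l\ge k$, and of $a_i(\xi_k)$ for $i\notin B_j$. By (\ref{eq:dual}), they have norm at most $1$ and are orthogonal to $\mathcal S_{k,B_j}$. The gradient of $s_H$ is orthogonal to $\mathcal S_{H,[m]}$.

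Let $\mathcal G$ be the event that both of the following hold in the ideal run:
\begin{itemize}
\item every query $\x$ made in stage $k$ by group $j$ has $\U^\top P(\x)\in\mathcal O_{k,j}$, for all $k$ and $j$;
\item the point $\U^\top P(\hat\x)$ has $|s_H|<\delta$.
\end{itemize}
By Fact~4 and a union bound,
\[
\Pr(\mathcal G^c)\le2\big(nKT(H+m)+1\big)\exp\Big(-\frac{(d-D)\delta^2}{2R^2}\Big).
\]
The network is connected and $B_j\ne[m]$, so $r\le n$. The prefactor is thus at most $(nKN)^C$. Also $D\le d/2$ and $R^2/\delta^2\le Cm^3N$. The hypothesis on $d$ therefore gives $\Pr(\mathcal G)\ge1/2$.

\emph{The real run.} On $\mathcal G$, the functions $\tilde f_j$ and $\tilde f_{k,j}$ agree in a neighborhood of each ideal query of group $j$ in stage $k$. By induction over the queries, the real run coincides with the ideal run. Lemma~\ref{lem:embed}(c) then gives $\|\nabla f(\hat\x)\|\ge2\eps$ after scaling. So the expectation of $\|\nabla f(\hat\x)\|^2$ over $\U$ and the seed is at least $2\eps^2$, and the same holds for some fixed $\U$.
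\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We lengthen the edges of an expander. A related replacement of expander edges is used in~\cite{yarmoshik}. Let
\[
t=\max\big\{4,\lfloor\tfrac1{12}\log_2\Lambda\rfloor\big\},\qquad m=4^t\le256\Lambda^{1/6}.
\]
Take the graph of Fact~3, call its vertices centers, and insert $2\ell$ new vertices into each edge, where $\ell\ge0$. Group $j$ consists of center $j$ and the nearest $\ell$ vertices on each of its three edges. Let $\mathbf L$ be the Laplacian of this graph and put $\W_0=\mathbf I-\mathbf L/6$. This matrix is doubly stochastic and positive semidefinite.

\emph{Spectral gap.} Let $\phi$ be a function on the vertices. Let $\mathcal E=\phi^\top\mathbf L\phi$, and let $\bar\phi$ be the mean of $\phi$ over the centers. Cauchy--Schwarz along paths, together with Fact~3, gives
\[
\sum_x(\phi_x-\bar\phi)^2\le2\ell^2\mathcal E+2(3\ell+1)\sum_{j\in[m]}(\phi_j-\bar\phi)^2\le\big(2\ell^2+C(3\ell+1)(2\ell+1)\big)\mathcal E .
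\]
Hence $\rho(\W_0)\ge\rho_0/(\ell+1)^2$ for an absolute constant $\rho_0\in(0,1)$. Choose $\ell+1=\lfloor\sqrt{\rho_0/\rho}\rfloor$.

\emph{Size.} The graph has $n_0=m(3\ell+1)\le768(n\sqrt\rho)^{1/6}/\sqrt\rho\le n$ vertices. Let $b=\lfloor n/n_0\rfloor$ and $\W=\W_0\otimes(\one_b\one_b^\top/b)$. Put all $b$ copies of a vertex in the group of that vertex. This network has between $n/2$ and $n$ workers, and $\rho(\W)=\rho(\W_0)\ge\rho$. Distances between groups are unchanged.

\emph{Sparsity.} Let $r=(2\ell+1)t$, so that $r\ge c\rho^{-1/2}\log(2\Lambda)$. If two groups are at distance less than $r$, their centers are at distance less than $r+2\ell$. In the original expander the centers are then at distance at most $t$. So $|B_j|\le3\cdot2^t$, and the partition is $(r,p)$-sparse with
\[
p=3\cdot2^{-t}\le\min\{1/4,\ 6\Lambda^{-1/12}\}.
\]

Apply Theorem~\ref{thm:general} with $L'=2^{-12}L$ in place of $L$. The condition on $M$ holds because $m^{3/2}L'\le\Lambda^{1/4}L\le M$. The condition on $d$ holds because $m^3\le2^{24}\sqrt d$. The condition on $\zeta$ holds because $\sqrt p\le\sqrt6\,\Lambda^{-1/24}$. Hence $T\ge crN$.
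\end{proof}

\section{Proof of the Upper Bound}

We may assume that there are exactly $n$ workers, since this changes the bound of Theorem~\ref{thm:upper} only by a constant factor. Take $S=\lceil4N\rceil$ steps. In each method below, the averages satisfy $\bar\x^{k+1}=\bar\x^k-\bar\g^k/L$. By Fact~5, it suffices to show that
\begin{equation}\label{eq:mse}
\E\|\bar\g^k-\nabla f(\bar\x^k)\|^2\le\eps^2/2 .
\end{equation}
Conditioning on the past splits the left side into a squared bias and a variance. Let $b_0=\max\{1,\lceil4\sigma^2/(n\eps^2)\rceil\}$. A batch of size $b_0$ takes $\lceil b_0/K\rceil$ rounds and makes the variance at most $\eps^2/4$. Write $e_k^2=\frac1n\sum_i\E\|\x_i^k-\bar\x^k\|^2$, so that $e_0=0$.

\para{The term $n\sqrt\rho$.} Each worker floods its batch gradient through the network, and all workers take the same step. There is no bias, so (\ref{eq:mse}) holds.

It remains to bound the diameter. Let $\ell=\lceil\rho^{-1/2}\rceil$. If $\ell\ge n$, the diameter is at most $\ell$. Otherwise, any two balls $A,A'$ of radius $\ell$ contain at least $\ell$ workers each. For $\omega=\ell/(2n)$,
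\[
\one_A^\top Q_\omega(\W)\one_{A'}\ge|A||A'|/n-\omega\sqrt{|A||A'|}>0 .
\]
So the two balls are within distance $\deg Q_\omega$. The diameter is thus at most $2\ell+\deg Q_\omega\le C\rho^{-1/2}\log(2+n\sqrt\rho)$.

\para{The term with $M/L$.} Let $M<\infty$. Run Algorithm~\ref{alg} with
\[
\nu=0,\qquad b=b_0,\qquad \omega=\frac{L\eps}{4M(\eps+\zeta+\sigma)} .
\]
The root mean square of $\g_i^k-\nabla f(\bar\x^k)$ is at most $\sigma+Me_k+\zeta$. The matrix $Q_\omega(\W)-\one\one^\top/n$ annihilates $\one$ and has norm at most $\omega$. Hence
\[
e_{k+1}\le\omega\Big(e_k+\frac{\sigma+Me_k+\zeta}L\Big)\le\frac{e_k}2+\frac\eps{4M}.
\]
So $e_k\le\eps/(2M)$ for all $k$. The mean squared bias is at most $M^2e_k^2\le\eps^2/4$, which proves (\ref{eq:mse}).

\para{The term $dG/\eps$.} If $n<4G^2/\eps^2$, flooding already achieves this term. Otherwise run Algorithm~\ref{alg} with
\[
\nu=\frac\eps{4L\sqrt d},\qquad b=1,\qquad \omega=\frac{\eps^2}{32G^2\sqrt d}.
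\]
The variance is at most $G^2/n\le\eps^2/4$. Also $e_{k+1}\le\omega(e_k+G/L)$, so $e_k\le2\omega G/L$.

Let $\mathbf h_i(\x)$ be the mean of $\nabla f_i$ under $\mathcal N(\x,\nu^2\mathbf I)$. By Pinsker's inequality, the densities centered at $\x$ and $\x'$ are at $L^1$ distance at most $\|\x-\x'\|/\nu$. Since $\|\nabla f_i\|\le G$, the map $\mathbf h_i$ is $(G/\nu)$-Lipschitz. Smoothness of the average loss gives
\[
\Big\|\frac1n\sum_i\mathbf h_i(\x)-\nabla f(\x)\Big\|\le L\nu\sqrt d=\frac\eps4 .
\]
The conditional mean of $\bar\g^k$ is $\frac1n\sum_i\mathbf h_i(\x_i^k)$. So the bias has root mean square at most $\eps/4+Ge_k/\nu\le\eps/2$, which proves (\ref{eq:mse}).

Fact~2 bounds the number of gossip rounds per step in the last two cases. Choosing the cheapest of the three methods proves Theorem~\ref{thm:upper}.\hfill$\square$

\section{Proof of the Error Floor}

Let $\eps^2=\frac1{150}\min\{L\Delta,n\zeta^2,G^2\}$. We first prescribe all oracle replies, and then construct losses that produce them.

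\para{The replies.} Number the local steps $l=0,\dots,KT-1$. At step $0$, worker $i$ receives the gradient $(\eps,\vartheta_{0,i})$. At step $l\ge1$ it receives $(0,\vartheta_{l,i})$. We require $|\vartheta_{l,i}|\le\eps/\sqrt n$ and $\sum_i\vartheta_{0,i}=0$.

Both methods of~\cite{du} are linear and act on each coordinate separately. Their local step is
\[
\x^+=\x-\eta\mathbf m+\beta(\x-\alpha\eta\mathbf m-\mathbf v),
\]
followed by multiplication by $\W$ at the end of an epoch. In \texttt{D-SUM}, $\mathbf m$ is the current gradient $\g$. In \texttt{GT-DSUM}, $\mathbf m=\lambda\g+(1-\lambda)\mathbf y$. The buffers $\mathbf v$ and $\mathbf y$ depend only on earlier replies, except that $\mathbf y=\g$ at step $0$. The second coordinates of the $n$ queries at step $l+1$ therefore form a vector
\[
\mathbf b_l-\eta_l\mathbf A_l\vartheta_l,\qquad \eta_l>0,\qquad \mathbf A_l\in\{\mathbf I,\W\},
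\]
where $\mathbf b_l$ depends only on earlier replies and $\mathbf b_0=\mathbf 0$.

Each $\mathbf A_l$ is invertible and maps $\one^\perp$ onto itself. Choosing $\vartheta_0,\vartheta_1,\dots$ in turn outside finitely many hyperplanes, we make all queries after step $0$ distinct from each other and from the origin. This fixes the whole trajectory.

\para{The average loss.} Let $\varpi=L/(\sqrt2\eps)$, and for $\x=(x_1,x_2)$ let
\[
f_\pm(\x)=\frac\eps\varpi\big(\sin\varpi x_1\mp\cos\varpi x_1\big).
\]
Both functions are $L$-smooth and have oscillation $4\eps^2/L\le\Delta$. Both satisfy $\nabla f_\pm(\mathbf 0)=(\eps,0)$. Moreover $\|\nabla f_+\|^2+\|\nabla f_-\|^2=2\eps^2$ everywhere. So for one of the two signs, the mean of $\|\nabla f_\pm\|^2$ over the averaged iterates is at least $\eps^2$. Let $f$ be that function.

\para{The local losses.} Put $\mathbf d_{\mathbf 0,j}=(0,\vartheta_{0,j})$. For a query $\mathbf p\ne\mathbf 0$ made by worker $i$, let $\mathbf d_{\mathbf p,i}$ be the prescribed reply minus $\nabla f(\mathbf p)$, and let $\mathbf d_{\mathbf p,j}=-\mathbf d_{\mathbf p,i}/(n-1)$ for $j\ne i$. Every query point $\mathbf p$ then satisfies
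\[
\sum_j\mathbf d_{\mathbf p,j}=\mathbf 0,\qquad \|\mathbf d_{\mathbf p,j}\|^2\le3\eps^2,\qquad \sum_j\|\mathbf d_{\mathbf p,j}\|^2\le6\eps^2 .
\]
Choose $\nu>0$ so that the closed balls of radius $\nu$ around the query points are disjoint, and set
\[
f_j(\x)=f(\x)+\sum_{\mathbf p}\langle\mathbf d_{\mathbf p,j},\x-\mathbf p\rangle\big(1-\psi(\|\x-\mathbf p\|/\nu)\big).
\]
These functions are $C^\infty$, their average is $f$, and they return the prescribed replies. The gradient of each summand has norm at most $5\|\mathbf d_{\mathbf p,j}\|$. So the mean squared heterogeneity is at most $150\eps^2/n\le\zeta^2$, and $\|\nabla f_j\|\le(\sqrt2+5\sqrt3)\eps\le G$. This proves Proposition~\ref{prop:floor}.\hfill$\square$

\end{document}
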